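# Sharp limits for cone enlargements in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a closed cone $C$ in a real normed space $Y$ put $C(a)=\{y\mid d(y,C)\le a\|y\|\}$. Crespi, Ginchev and Rocca base their comparison of isolated and proper minimizers on the Euclidean inclusion $C(a)(b)\subset C(a+b)$, and leave open what survives in other spaces. We show that the least $k\ge0$ for which $C(a)(b)\subset C(a+b+kab)$ always holds is the symmetry constant of Birkhoff orthogonality. The main result locates, up to an absolute factor, the scale at which the Euclidean inclusion breaks down. Let $\dim Y\ge3$ and let $s(Y)$ be the skewness of $Y$. The inclusion holds for all closed cones when $a+b\ge10\,s(Y)$, and fails for some ray when $a+b\le c\,s(Y)$. Here $c>0$ is an absolute constant, which we do not compute. A threshold of the same order governs the accompanying estimate for Lipschitz set-valued functions. Finally, for a closed cone $C\ne Y$ in a Banach space, the isolated minimizers of all locally $C$-Lipschitz problems are properly efficient if and only if $C$ is convex and normal.

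*Key words:* Set-valued optimization, Proper efficiency, Cone enlargement, Birkhoff orthogonality, Skewness.

*Math. Subject Classification:* 90C29, 49J53, 46B20, 46C15.

## 1 Introduction

Let $X$ and $Y$ be real normed spaces, $X_0\subset X$, and $C\subset Y$ a closed cone. A set-valued function (svf) $F:X_0\rightsquigarrow Y$ with nonempty values defines the problem

$$\min\nolimits_C F(x),\qquad x\in X_0. \tag{1}$$

Crespi, Ginchev and Rocca [4] describe its properly efficient points by means of the enlarged cones

$$C(a)=\{y\in Y\mid d(y,C)\le a\|y\|\},\qquad a>0 .$$

For Euclidean $Y$ they give the following chain of statements (Lemma 2.1, Lemma 2.2 and Theorem 2.1 of the working paper, whose numbering we follow). The terms are recalled in Section 2.

**(I)** $C(a)(b)\subset C(a+b)$ for $a,b>0$.

**(II)** Let $F$ be $C$-Lipschitz with constant $L$, $C(2\sigma)\ne Y$ and $F(x^0)\cap(y^0-C(2\sigma))=\{y^0\}$. Then $\|y-y^0\|\le (L/\sigma)\|x-x^0\|$ for all $y\in F(x)\cap(y^0-C(\sigma))$.

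**(III)** If $F$ is locally $C$-Lipschitz, then every isolated minimizer of (1) is properly efficient.

They remark that the argument carries over to Hilbert spaces, that the two lemmas must be modified in general Banach spaces, and that (III) should persist there. Our purpose is to find how far each statement can be extended.

Statement (I) is applied with one fixed pair $a=b=\sigma$, dictated by the problem. The relevant question is therefore at which scales it holds in a given space. The answer involves the skewness $s(Y)$ of Fitzpatrick and Reznick [6]. We prove that there is an absolute constant $c>0$ such that, whenever $\dim Y\ge3$,

$$\begin{aligned}&\text{(I) holds for every closed cone} &&\text{if } a+b\ge 10\,s(Y),\\ &\text{(I) fails for some ray} &&\text{if } a+b\le c\,s(Y).\end{aligned} \tag{2}$$

No smoothness is assumed, and the constants do not depend on the dimension.

Section 2 collects the definitions. Section 3 finds the best constant in a corrected form of (I) and proves the first line of (2). Section 4 contains the three-dimensional estimate on which the second line rests. In Section 5 we complete (2), obtain the analogous threshold for (II) with Lipschitz data, and show that renorming $\ell_p$ cannot improve the order of the threshold. Section 6 characterizes the cones for which (III) is true. It turns out that (II) and (III), as stated for $C$-Lipschitz data, need an assumption on $C$ even in the Euclidean plane. Section 7 compares the results with known ones.

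The triangle inequality alone gives $C(a)(b)\subset C(a+b+ab)$. This is the cone version of a classical inequality for the gap between subspaces [13, Ch. IV, §2]. As far as we recall, it is also the inclusion used in the journal version of [4]. For locally Lipschitz vector functions between Euclidean spaces, (III) is proved in [7]. On the geometric side, in dimension at least three a norm comes from an inner product if Birkhoff orthogonality is symmetric [10], or if every plane is the range of a projection of norm one [11]. Stability results for such characterizations are due to Gruber [8] and Kalton [12]. They estimate the Banach–Mazur distance, which does not determine the order of the threshold in (2), see Example 7.1. Approximate symmetry of orthogonality was studied by Chmieliński and Wójcik [3] and further in [2].

## 2 Concepts of optimality and of asymmetry

Throughout, $\dim Y\ge2$. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere. Cones contain $0$ and need not be convex. Each $C(a)$ is a closed cone, $(-C)(a)=-C(a)$, and $C(a)=Y$ for $a\ge1$.

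The svf $F$ is *$C$-Lipschitz* with constant $L$ on $U$ if

$$F(x^2)\subset F(x^1)+C+L\|x^2-x^1\|B_Y\quad\text{for } x^1,x^2\in U\cap X_0 .$$

It is *Lipschitz* if this holds with $\{0\}$ in place of $C$.

Let $C\neq Y$ and $y^0\in F(x^0)$. The pair $(x^0,y^0)$ is an *$i$-minimizer* (isolated minimizer) if there are a neighbourhood $U$ of $x^0$ and $A,\sigma>0$ such that $F(x^0)\cap(y^0-C(\sigma))=\{y^0\}$ and

$$d(y-y^0,-C)\ge A\|x-x^0\|\quad\text{for } x\in U\cap X_0,\ y\in F(x).$$

It is a *$p$-minimizer* (properly efficient point) if there are $U$ and $a\in(0,1)$ such that $y-y^0\notin-\operatorname{int}C(a)$ for all such $x,y$. In [4] the oriented distance is used instead of $d$, which gives the same notions.

For $y\ne0$ let $J(y)=\{f\in S_{Y^*}\mid f(y)=\|y\|\}$. Recall that, where $p+tw\neq0$, the subdifferential of the convex function $t\mapsto\|p+tw\|$ is $\{f(w)\mid f\in J(p+tw)\}$.

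We write $w\perp p$ (Birkhoff orthogonality) if $\|w+tp\|\ge\|w\|$ for all real $t$. For $w\ne0$ this means that some $g\in J(w)$ vanishes at $p$. Put

$$\kappa(Y)=\sup\Big\{\min_{f\in J(p)}|f(w)|\ \Big|\ w,p\in S_Y,\ w\perp p\Big\},$$

$$s(Y)=\sup\{|f(y)-g(x)|\mid x,y\in S_Y,\ f\in J(x),\ g\in J(y)\}.$$

The *symmetry constant* $\kappa(Y)$ measures the approximate symmetry of $\perp$ in the sense of [2], [3]. It vanishes exactly when $\perp$ is symmetric. Two-dimensional spaces with this property are called Radon planes. The number $s(Y)$ is the *skewness* of [6], written here with functionals instead of one-sided derivatives. Clearly $\kappa(Y)\le s(Y)\le2$.

**Lemma 2.1** *Let $s=s(Y)$, $x,y\in Y$, $y\neq0$ and $g\in J(y)$. Then*

$$\Big|\,\|x+y\|^2-\|x\|^2-\|y\|^2-2\|y\|\,g(x)\Big|\le s\,\|y\|\,(2\|x\|+\|y\|). \tag{3}$$

**Proof** The convex function $\frac12\|x+ty\|^2$ has, for almost all $t\in[0,1]$, the derivative $\|x+ty\|f(y)$ with $f\in J(x+ty)$. By the definition of $s$ this differs from $\|y\|g(x+ty)=\|y\|g(x)+t\|y\|^2$ by at most $s\|y\|(\|x\|+t\|y\|)$. Integration gives (3). □

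Adding (3) for $y$ and $-y$ we obtain

$$\|x+y\|^2+\|x-y\|^2\le2(1+2s)(\|x\|^2+\|y\|^2). \tag{4}$$

Applied to $x+y$ and $x-y$, this gives the reverse inequality with $(1+2s)^{-1}$ in place of $1+2s$. In particular $s(Y)=0$ exactly for inner product spaces.

## 3 Composition of enlargements

The first of the next two lemmas serves for upper bounds and the second for lower bounds.

**Lemma 3.1** *Let $y\in C(a)(b)\cap S_Y$ and $b<b'<1$. Then $y=p+w$, where $p\in C(a)\setminus\{0\}$, $\|w\|<b'$ and $w\perp p$.*

**Proof** Take $p^0\in C(a)$ with $\|y-p^0\|<b'$. Let $p$ be a point of the ray $\mathbb R_+p^0$ nearest to $y$, and let $w=y-p$. Since $b'<1$, we have $p\ne0$. So the convex function $t\mapsto\|w+tp\|$ has a local, hence global, minimum at $0$. □

**Lemma 3.2** *Let $w,p\in S_Y$, $w\perp p$, $R=\mathbb R_+p$, $0<a,b\le1/4$ and $\varepsilon\ge0$. If $R(a)(b)\subset R(a+b+\varepsilon ab)$, then $f(w)\ge-\varepsilon$ for all $t\ge2(a+b)$ and $f\in J(p+tw)$.*

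**Proof** Put $r(t)=\|p+tw\|$. For $t\ge0$ we have $0<r(t)\le1+t$ and, by orthogonality, $d(p+tw,R)=t$. The intermediate value theorem gives $\alpha\in(0,4a/3]$ and then $\beta\in(0,2b]$ with

$$\alpha=a\,r(\alpha),\qquad \beta=b\,r(\tau),\qquad\text{where }\tau=\alpha+\beta .$$

Thus $p+\alpha w\in R(a)$ and $p+\tau w\in R(a)(b)$. By hypothesis

$$a\,r(\alpha)+b\,r(\tau)=\tau\le(a+b+\varepsilon ab)\,r(\tau),$$

that is $r(\tau)-r(\alpha)\ge-\varepsilon\beta$. By convexity all subgradients of $r$ at points $t\ge\tau$ are at least $-\varepsilon$. Finally, $\tau\le2(a+b)$. □

**Theorem 3.1 (Best Constant)** *The least $k\ge0$ such that $C(a)(b)\subset C(a+b+kab)$ for all closed cones $C\subset Y$ and all $a,b>0$ is $\kappa(Y)$. It is the same if only rays are admitted.*

**Proof** For the upper bound we may assume $b<1$. Decompose $y\in C(a)(b)\cap S_Y$ by Lemma 3.1, and choose $f\in J(p)$ with $|f(w)|\le\kappa(Y)\|w\|$. Then $\|p\|=f(y)-f(w)\le1+\kappa(Y)b'$, so

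$$d(y,C)\le\|w\|+a\|p\|\le a+b'+\kappa(Y)ab' .$$

Now let $b'\to b$.

Conversely, let $k$ be admissible for rays, let $w\perp p$ be unit vectors, and put $r(t)=\|p+tw\|$. Lemma 3.2 with $a,b\to0$ gives $r'_+(t)\ge-k$ for $t>0$, whence $r'_+(0)\ge-k$. Replacing $w$ by $-w$ we get $r'_-(0)\le k$. So the interval $[r'_-(0),r'_+(0)]=\{f(w)\mid f\in J(p)\}$ meets $[-k,k]$. Hence $\kappa(Y)\le k$. □

Together with the theorem of James [10] quoted in the introduction, this gives the following.

**Corollary 3.1** *Statement (I) holds for all closed cones and all $a,b>0$ if and only if $Y$ is an inner product space or a Radon plane.*

In inner product spaces (I) holds with a margin of third order. The next theorem shows when this margin absorbs the asymmetry of the norm.

**Theorem 3.2 (Sufficient Conditions)** *Let $s=s(Y)$, $0<a\le1$, $b>0$ and $b(1+a)<1$. Then for every closed cone $C$*

$$C(a)(b)\subset C\Big(a+b+ab\Big(5s-\frac{a+b}2\Big)\Big). \tag{5}$$

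*Consequently (I) holds for all $a,b>0$ with $a+b\ge10\,s(Y)$.*

**Proof** The function $\theta(t)=a+t+at\,(5s-(a+t)/2)$ is nondecreasing on $[0,1/(1+a)]$, since there $\theta'\ge1-a^2/2-a/(1+a)\ge0$. Take $b'>b$ with $b'(1+a)<1$ and decompose $y\in C(a)(b)\cap S_Y$ by Lemma 3.1. Put $P=\|p\|\le2$ and $W=\|w\|<b'$. It suffices to prove $d(y,C)\le\theta(W)$ and let $b'\to b$. The case $W=0$ is trivial.

Choose $g\in J(w)$ with $g(p)=0$. Inequality (3) for the pair $(p,w)$ gives $1\ge P^2+W^2-5sW$, so

$$P\le\tfrac12(1+P^2)\le1+\tfrac12(5sW-W^2).$$

Put $z=aWp/P$. Every $f\in J(z)=J(p)$ satisfies $|f(w)|\le sW$, because $g(p)=0$. Hence (3) for the pair $(w,z)$ gives $\|w+z\|^2\le W^2(1+a^2+5sa)$, and so

$$\|w+z\|\le W\big(1+\tfrac12(a^2+5sa)\big).$$

Since $P\ge1-W\ge aW$, the vector $p-z$ lies in $C(a)$ and has norm $P-aW$. Therefore

$$d(y,C)\le\|w+z\|+a(P-aW)\le\theta(W).$$

The last assertion follows from (5) if $a+b<1$. Otherwise $C(a+b)=Y$. □

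## 4 An estimate in three dimensions

In this section $E$ is a three-dimensional normed space and $\eta>0$. Lemma 3.2 leads to the following condition.

$(H_\eta)$ *For every $\xi\in S_{E^*}$ there is $w\in S_E$ such that $f(w)\ge-\eta$ whenever $y\in S_E$, $\xi(y)\ge\eta$ and $f\in J(y)$.*

We shall show that it forces $s(E)=O(\eta)$. As in classical characterizations of ellipsoids, we prove that the duality map nearly preserves coplanarity and deduce that it is nearly linear. The difficulty is that $(H_\eta)$ says nothing in a strip around $\ker\xi$, where the duality map might jump.

Put $u(y)=\frac12\|y\|^2$. Then $\partial u(y)=\|y\|J(y)$ for $y\ne0$, and $\partial u(\lambda y)=\lambda\,\partial u(y)$ for all real $\lambda$. In $\mathbb R^3$ we write $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $B(q,h)$ for the Euclidean norm, scalar product and closed balls, and $e_1,e_2,e_3$ for the standard basis.

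**Lemma 4.1** *For every $\delta>0$ there is $\eta_0>0$ with the following property. If $E$ satisfies $(H_\eta)$ with $\eta\le\eta_0$, then $E$ can be linearly identified with $\mathbb R^3$ so that*

$$|\varphi-y|\le\delta|y|\quad\text{for all } y \text{ and all }\varphi\in\partial u(y). \tag{6}$$

**Proof** Suppose that the spaces $E_k$, with $\eta_k\to0$, are counterexamples. By John's theorem we may take $E_k=(\mathbb R^3,\|\cdot\|_k)$ with $|y|\le\|y\|_k\le\sqrt3|y|$. Along a subsequence the norms converge to a norm $\|\cdot\|_0$, uniformly on bounded sets.

Fix a linear functional $\xi\ne0$, and let $w^k$ correspond to its normalization in $E_k^*$. Along a further subsequence $w^k\to w\ne0$. We have $\xi(w)\ge0$, since otherwise $y=-w^k$ would violate $(H_{\eta_k})$ for large $k$.

Let $\xi(y)>0$ and $\tau>0$. For large $k$ condition $(H_{\eta_k})$ applies, after normalization, at every point of the segment $[y,y+\tau w^k]$. Hence $\|y+\tau w^k\|_k\ge\|y\|_k-\eta_k\tau$, and in the limit $\|y+\tau w\|_0\ge\|y\|_0$. By continuity and symmetry this holds for all $y\in\ker\xi$ and all real $\tau$. So $w\notin\ker\xi$, and the projection onto $\ker\xi$ along $w$ has norm one.

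By the Blaschke–Kakutani theorem ([11], see also [1]), a three-dimensional normed space in which every plane through $0$ is the range of a projection of norm one is Euclidean. After a linear change of coordinates, $\|\cdot\|_0=|\cdot|$. Put $u_k=\frac12\|\cdot\|_k^2$. If $|y^k|=1$, $y^k\to y$ and $\varphi^k\in\partial u_k(y^k)$, then the $\varphi^k$ are bounded. Each of their cluster points is a subgradient of $\frac12|\cdot|^2$ at $y$, and so equals $y$. Thus $E_k$ satisfies (6) for large $k$, a contradiction. □

From now on $\delta\le1/100$ is a sufficiently small absolute constant. The constants in $O(\delta)$ do not depend on $\delta$. Those in the other $O$-terms may depend on $\delta$, and on nothing else. In Lemmas 4.2–4.4 we assume $(H_\eta)$ and (6), with $\rho:=2\eta\le\delta$. Unit vectors are understood in the Euclidean sense.

From $\langle\varphi,y\rangle=\|y\|^2$ and (6) we get $(1-\delta)|y|\le\|y\|\le(1+\delta)|y|$. So $(H_\eta)$ and the oddness of $\partial u$ give, for every unit vector $\nu$, a unit vector $w_\nu$ such that, with either sign,

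$$\pm\langle y,\nu\rangle\ge\rho|y|,\quad \varphi\in\partial u(y)\quad\Longrightarrow\quad\pm\langle\varphi,w_\nu\rangle\ge-\rho|y| . \tag{7}$$

Let $\omega_h(q)$ be the diameter of $\partial u(B(q,h))$. Let $0\le m\le8$, $|q|\le3$ and $|\langle q,\nu\rangle|\le m\rho$. Applying (7) at the two points $q\pm(m+4)\rho\nu$, whose lengths are at most $4$, we obtain

$$|\langle\varphi,w_\nu\rangle|\le4\rho+\omega_{(m+4)\rho}(q)\quad\text{for }\varphi\in\partial u(q). \tag{8}$$

We bound the oscillation first at well chosen points, and then everywhere on the sphere.

**Lemma 4.2** *Let $0<h\le1/4$ and let $y,e$ be unit vectors. There is $q\in B(e,\delta)$ with $\omega_h(q)+\omega_h(q+y)=O(h)$.*

**Proof** Put

$$\Delta(q)=\sum_{i=1}^3\big(u(q+4he_i)+u(q-4he_i)-2u(q)\big)\ge0 .$$

Subtract from $u$ a supporting affine function at $q$. The difference is convex and lies between $0$ and $\Delta(q)$ on the octahedron with vertices $q\pm4he_i$, which contains $B(q,2h)$. Its subgradients on $B(q,h)$ therefore have length at most $\Delta(q)/h$. So $\omega_h(q)\le2\Delta(q)/h$.

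For a function $g$ of one variable and $k=4h$ we have

$$\int_{-3}^3\big(g(t+k)-2g(t)+g(t-k)\big)\,dt=\Big(\int_3^{3+k}-\int_{-3}^{-3+k}\Big)\big(g(t)-g(t-k)\big)\,dt .$$

By (6), $u$ has an absolute Lipschitz constant on $[-4,4]^3$. Hence the integral of $\Delta$ over $[-3,3]^3$ is $O(h^2)$. The mean of $\Delta(q)+\Delta(q+y)$ over $q\in B(e,\delta)$ is then $O(h^2)$ too. □

**Lemma 4.3** *For every unit vector $y$ we have $\omega_{4\rho}(y)=O(\rho)$. If $y^1,y^2,y^3$ are linearly dependent and $\varphi^i\in\partial u(y^i)$, then*

$$\det(\varphi^1,\varphi^2,\varphi^3)=O(\rho)\,|y^1||y^2||y^3| . \tag{9}$$

**Proof** Complete $y$ to an orthonormal basis $y,e,e'$, and take $q$ from Lemma 4.2 with $h=12\rho$. Let $\nu=e'+O(\delta)$ be a unit normal to $y$ and $q$. We tilt the plane $\nu^\perp$ to either side of $y$. Namely, let $\nu_\pm$ be the unit vectors in the directions $\nu\pm7\rho y$, and put $w_\pm=w_{\nu_\pm}$.

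Fix $\psi\in\partial u(q)$ and $\psi'\in\partial u(q+y)$. By (6), $\psi=e+O(\delta)$ and $\psi'=e+y+O(\delta)$, so these vectors have a unit normal $n=e'+O(\delta)$. The scalar products of $q$ and $q+y$ with $\nu_\pm$ are at most $8\rho$ in modulus. By (8) and the choice of $q$, both $\langle\psi,w_\pm\rangle$ and $\langle\psi',w_\pm\rangle$ are $O(\rho)$. Thus the component of $w_\pm$ orthogonal to $n$ is $O(\rho)$. Moreover (7) at the point $e'$, together with (6), gives $\langle n,w_\pm\rangle\ge-O(\delta)\ge-1/2$. Consequently

$$w_+=n+O(\rho),\qquad w_-=n+O(\rho).$$

Let $z\in B(y,4\rho)$ and $\varphi\in\partial u(z)$. Then $\pm\langle z,\nu\pm7\rho y\rangle\ge7\rho(1-4\rho)-4\rho$, whence $\pm\langle z,\nu_\pm\rangle\ge2\rho\ge\rho|z|$. By (7), $\langle\varphi,w_+\rangle\ge-2\rho$ and $\langle\varphi,w_-\rangle\le2\rho$. It follows that $\langle\varphi,n\rangle=O(\rho)$.

Exchanging $e$ and $e'$ gives a vector $n'=e+O(\delta)$, also independent of $z$ and $\varphi$, with $\langle\varphi,n'\rangle=O(\rho)$. Finally,

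$$\langle\varphi,y\rangle=\|z\|^2+O(\rho)=\|y\|^2+O(\rho).$$

The basis $y,n',n$ is nearly orthonormal, so these three relations determine $\varphi$ up to $O(\rho)$. This is the first assertion.

For the second, take a unit vector $\nu$ orthogonal to $y^1,y^2,y^3$. By (8) with $m=0$, the first assertion and homogeneity, $\langle\varphi^i,w_\nu\rangle=O(\rho)|y^i|$. This implies (9). □

The next lemma is a quantitative form of the fundamental theorem of projective geometry. Its doubling argument goes back to Hyers [9].

**Lemma 4.4** *There is a matrix $M=I+O(\delta)$ such that $\varphi\times My=O(\rho)$ for all unit vectors $y$ and all $\varphi\in\partial u(y)$.*

**Proof** Choose a selection $\Phi$ of $\partial u$ with $\Phi(\lambda y)=\lambda\Phi(y)$ for all real $\lambda$. By Lemma 4.3 it suffices to treat $\varphi=\Phi(y)$.

Let $e=e_1+e_2+e_3$. Then $\Phi(e)=\sum\lambda_i\Phi(e_i)$ with $\lambda_i=1+O(\delta)$. Define $Me_i=\lambda_i\Phi(e_i)$ and $\Psi=M^{-1}\Phi$. Then

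$$M=I+O(\delta),\quad |\Psi(y)-y|=O(\delta)|y|,\quad\Psi(e_i)=e_i/\lambda_i,\quad\Psi(e)=e,$$

and (9) holds with $\varphi^i=\Psi(y^i)$. Put $v=e_1+e_2$. The dependent triples $(e_1,e_2,v)$ and $(e_3,e,v)$ show that $\Psi(v)=\lambda v+O(\rho)$ for a scalar $\lambda=1+O(\delta)$.

For $|x|,|t|\le2$ divide $\Psi(x,t,1)$ by its third coordinate, which is $1+O(\delta)$, and call the result $(\alpha(x,t),\beta(x,t),1)$. Put $g(x)=\alpha(x,0)$ and $h(t)=\beta(0,t)$, so that $g(0)=h(0)=0$. Two points of this square whose difference is parallel to $e_2$, $e_1$ or $v$ form a dependent triple with that vector. Hence (9) gives, in this order,

$$\alpha(x,t)=g(x)+O(\rho),\qquad\beta(x,t)=h(t)+O(\rho),\qquad g(x)-h(t)=g(x-t)+O(\rho).$$

The last relation compares $(x,t,1)$ with $(x-t,0,1)$ and requires $|x-t|\le2$. Taking $x=t$ in it we get $h=g+O(\rho)$. Also $g(1)=1+O(\rho)$, since $\Psi(e)=e$. So the bounded function $\theta(t)=g(t)-t$ satisfies

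$$\theta(x)-\theta(t)=\theta(x-t)+O(\rho),\qquad\theta(0)=0,\qquad\theta(1)=O(\rho).$$

For $t\in[0,1]$ this yields

$$2\theta(t)=\theta(2t)+O(\rho)=\theta(2t-1)+O(\rho),\qquad \theta(-t)=-\theta(t)+O(\rho).$$

Thus $m=\sup_{[-1,1]}|\theta|$ satisfies $2m\le m+O(\rho)$, and $m=O(\rho)$.

We have shown that $\Psi(z)=\lambda_z(z+O(\rho))$, with a scalar $\lambda_z=1+O(\delta)$, whenever $|z_1|,|z_2|\le z_3\le2$. Now let $y$ be any unit vector, and let $q$ be one of $e_3$, $e_3+e_1/2$, $e_3+e_2/2$. Both $q$ and $q+y/4$ are among these points $z$. So (9) for the triple $(y,q,q+y/4)$ gives $\langle\Psi(y)\times y,q\rangle=O(\rho)$. The three vectors $q$ form a basis, whence $\Psi(y)\times y=O(\rho)$. Therefore $M\Psi(y)\times My=O(\rho)$. □

**Theorem 4.1** *There is an absolute constant $K\ge1$ such that every three-dimensional normed space $E$ satisfying $(H_\eta)$ has $s(E)\le K\eta$.*

**Proof** Since $s(E)\le2$, we may assume $\eta\le\min(\eta_0,\delta/2)$, so that Lemmas 4.1–4.4 apply. Write $M=G+T$ with $G$ symmetric and $T$ skew-symmetric. For $|y|=1$ and $\varphi\in\partial u(y)$, Lemma 4.4 gives $\varphi=\lambda My+O(\rho)$ for some scalar $\lambda$. The scalar product with $y$ determines $\lambda$, and we get

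$$\varphi=\gamma(y)\,My+O(\rho),\qquad\text{where }\gamma(y)=\frac{\|y\|^2}{\langle Gy,y\rangle}=1+O(\delta). \tag{10}$$

Let $y(t)=e\cos t+e'\sin t$ with $e,e'$ orthonormal. The function $u(y(t))$ is Lipschitz, with derivative $\langle\varphi,y'(t)\rangle$, $\varphi\in\partial u(y(t))$, wherever it is differentiable. Also $\langle Ty(t),y'(t)\rangle=\langle Te,e'\rangle$. So (10) gives, almost everywhere,

$$\frac12\,\frac d{dt}\log\gamma(y(t))=\frac{\langle Te,e'\rangle}{\langle Gy(t),y(t)\rangle}+O(\rho).$$

Integration over a period shows that $\langle Te,e'\rangle=O(\rho)$. Thus $T=O(\rho)$. Integration over arcs now shows that $\gamma=\gamma_0+O(\rho)$ on the sphere, for a constant $\gamma_0$.

By (10) and homogeneity, $|\varphi-\gamma_0Gy|=O(\rho)|y|$ for all $y$ and $\varphi\in\partial u(y)$. Since $G$ is symmetric, $s(E)=O(\rho)$. □

## 5 Lower bounds

From now on $c=1/(10K)$, where $K$ is the constant of Theorem 4.1.

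**Lemma 5.1** *Let $\dim Y\ge3$, $\varepsilon\ge0$ and $\tau>0$. Suppose that $f(w)\ge-\varepsilon$ whenever $w,p\in S_Y$, $w\perp p$, $t\ge\tau$ and $f\in J(p+tw)$. Then $s(Y)\le K(\varepsilon+2\tau)$.*

**Proof** By the Hahn–Banach theorem the hypothesis passes to subspaces, and $s(Y)$ is the supremum of $s(E)$ over the three-dimensional subspaces $E$. So it suffices to verify $(H_\eta)$ in such an $E$ with $\eta=\varepsilon+2\tau$.

Given $\xi\in S_{E^*}$, choose $w\in S_E$ with $\xi(w)=1$. Then $w\perp p$ for all $p\in\ker\xi$. Let $y\in S_E$, $\xi(y)\ge\eta$ and $f\in J(y)$. Write $y=p+\xi(y)w$, so that $p\in\ker\xi$ and $\|p\|\le2$. If $p=0$, then $f(w)=1$. Otherwise $y/\|p\|=p/\|p\|+tw$ with $t\ge\eta/2\ge\tau$, and so $f(w)\ge-\varepsilon\ge-\eta$. □

**Theorem 5.1 (Necessary Conditions)** *Let $\dim Y\ge3$, $a,b>0$ and $a+b\le c\,s(Y)$. Then there is a ray $C\subset Y$ such that*

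$$C(a)(b)\not\subset C\big(a+b+c\,s(Y)\,ab\big).$$

**Proof** Here $s=s(Y)>0$ and $a+b\le2c<1/4$. If there were no such ray, Lemmas 3.2 and 5.1 would give $s\le K(cs+4(a+b))\le5Kcs<s$. □

This completes the proof of (2). The size of the failure has the right order, since $C(a)(b)\subset C(a+b+s(Y)ab)$ always holds by Theorem 3.1. Comparing the two theorems we also obtain the following.

**Corollary 5.1** *If $\dim Y\ge3$, then $c\,s(Y)\le\kappa(Y)\le s(Y)$.*

**Remark 5.1** The ray $\mathbb R_+p$ in Theorem 5.1 can be replaced by a pointed closed convex cone with nonempty interior. Take the cone generated by a small closed ball around $p$. This enlarges $C(a)(b)$, while the distance from a fixed point to $C$ changes arbitrarily little. The assumption $\dim Y\ge3$ cannot be dropped. The plane whose unit ball is a regular hexagon is a Radon plane [14], so there $\kappa(Y)=0<s(Y)$.

We turn to (II). For $C$-Lipschitz functions it can fail for reasons unrelated to the norm, see Example 6.1. We therefore consider Lipschitz functions.

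**Theorem 5.2 (Threshold for the Set-Valued Estimate)** *Let $0<\sigma<1/2$ and $s=s(Y)$.*

*(a) Let $\sigma\ge30s$, let $C$ be a closed cone, and let $F$ be Lipschitz with constant $L$ on a neighbourhood $U$ of $x^0$. If $F(x^0)\cap(y^0-C(2\sigma))=\{y^0\}$, then*

$$\|y-y^0\|\le\frac L\sigma\,\|x-x^0\|\quad\text{for }x\in U\cap X_0,\ y\in F(x)\cap(y^0-C(\sigma)).$$

*(b) Let $\dim Y\ge3$ and $\sigma\le cs$. Then there are a ray $C$ and a two-valued $F:\mathbb R\rightsquigarrow Y$, Lipschitz with constant $1$, such that $F(0)\cap(-C(2\sigma))=\{0\}$ and*

$$\|y\|>\Big(\frac1\sigma+cs\Big)|x|\quad\text{for some }x\text{ and some }y\in F(x)\cap(-C(\sigma)).$$

**Proof** (a) Put $R=-C$. Suppose that the estimate fails at $y$. After a translation and a scaling, $y^0=0$ and $\|y\|=1$. The Lipschitz property gives $y'=y+z\in F(x^0)$ with $\tau:=\|z\|<\sigma$. Then $\|y'\|>1/2$, so we reach a contradiction once we show that $y'\in R(2\sigma)$. We may assume $z\ne0$.

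Take $f\in J(y)$ and put $m=f(z)$ and $v=z-my$. Then $f(v)=0$, $|m|\le\tau$ and $\|v\|\le2\tau$. Every $g\in J(z)$ satisfies $\tau g(y)\ge m-s\tau$. Hence (3), for the pairs $(y,z)$ and $(v,my)$, gives

$$\|y'\|^2\ge1+2m+\tau^2-5s\tau,\qquad\|v\|^2\le\tau^2-m^2+5s\tau|m| ,$$

the second inequality being trivial if $m=0$. With $\mu=|m+\tau^2|$ it follows that

$$\tau^2\|y'\|^2-\|v\|^2\ge\mu^2-5s\tau\mu-10s\tau^3\ge-\tfrac{25}4s^2\tau^2-10s\tau^3\ge-11s\sigma\tau^2 .$$

Therefore $\|v\|^2\le\sigma^2(1+44s\sigma)\|y'\|^2$, and $\|v\|\le b\|y'\|$ with $b=\sigma+22s\sigma^2<3/5$. Since $y'-v=(1+m)y\in R(\sigma)$, we have $y'\in R(\sigma)(b)$. Theorem 3.2 applies with $a=\sigma$, and the parameter on the right of (5) is at most

$$2\sigma+22s\sigma^2+\sigma^2(5s-\sigma)\le2\sigma .$$

(b) Here $\sigma\le 2c<1/4$. Suppose that no such $C$ and $F$ exist. Let $w\perp p$ be unit vectors, $r(t)=\|p+tw\|$ and $C=-\mathbb R_+p$. Choose $\alpha,\gamma>0$ with $\alpha=\sigma r(\alpha)$ and $\gamma=2\sigma r(\gamma)$. The function $t-2\sigma r(t)$ is strictly increasing, and $\alpha<\gamma\le4\sigma$.

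For $t>\gamma$ put $F(x)=\{0,\ p+(t-x)w\}$. Then $F(0)\cap(-C(2\sigma))=\{0\}$, and $p+\alpha w\in F(t-\alpha)\cap(-C(\sigma))$. By our supposition, letting $t\to\gamma$,

$$r(\alpha)\le\Big(\frac1\sigma+cs\Big)(\gamma-\alpha)=2r(\gamma)-r(\alpha)+cs(\gamma-\alpha).$$

So the slope of $r$ on $[\alpha,\gamma]$ is at least $-cs/2$. By convexity Lemma 5.1 applies with $\varepsilon=cs/2$ and $\tau=4\sigma$. It gives $s\le9Kcs<s$, a contradiction. □

Minimizers do not change under equivalent norms, so one may hope to restore (I) by renorming. The next example limits the possible gain.

**Example 5.1** *Let $1<p<\infty$ and $\lambda=|1/p-1/2|$. In $\ell_p$ with its usual norm, (I) holds for all closed cones when $a+b\ge80\lambda$. For every equivalent norm on $\ell_p$, it fails for some ray when $a+b\le c\lambda\log2$.*

For unit vectors $x,y$ in the usual norm and their norming functionals $f,g$ we have

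$$|f(y)-g(x)|\le\sum_i\Big||x_i|^{p-1}|y_i|-|y_i|^{p-1}|x_i|\Big|\le2\max_{0\le t\le1}|t-t^{p-1}|\le\frac{2|p-2|}{\max(1,p-1)}\le8\lambda .$$

So Theorem 3.2 gives the first claim.

Now take an equivalent norm with skewness $s$. By (4), its reverse and induction, the mean of $\|\sum_{i\le2^k}\pm e_i\|^2$ over all signs differs from $\sum_{i\le2^k}\|e_i\|^2$ by a factor of at most $(1+2s)^k$. These two quantities have the orders $2^{2k/p}$ and $2^k$. Letting $k\to\infty$ we get $1+2s\ge2^{2\lambda}$, so $s\ge\lambda\log2$. Theorem 5.1 gives the second claim.

## 6 Isolated and proper minimizers

Unlike (I), statement (III) depends on the cone and not on the choice of an equivalent norm. A convex cone $C$ is *normal* if there is $N$ with $\|v\|\le N\|v+v'\|$ for all $v,v'\in C$.

**Theorem 6.1** *Let $Y$ be a Banach space and $C\ne Y$ a closed cone. If $C$ is convex and normal, then every $i$-minimizer of every problem (1) with locally $C$-Lipschitz $F$ is a $p$-minimizer. Otherwise this fails for some $C$-Lipschitz $F:\mathbb R\rightsquigarrow Y$ with at most three points in each value.*

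**Proof** Let $C$ be convex and normal. Let $(x^0,y^0)$ be an $i$-minimizer with constants $A,\sigma$, and assume $y^0=0$. Take $x$ near $x^0$, $y\in F(x)$ and any $d>d(y,-C)$. Then $\|x-x^0\|\le d/A$, so

$$y=-v'+z'=y'+v+z$$

with $v,v'\in C$, $y'\in F(x^0)$, $\|z'\|\le d$ and $\|z\|\le Ld/A$. Thus $\|y'+v+v'\|\le(1+L/A)d$. Since $v+v'\in C$, we get $\sigma\|y'\|\le d(y',-C)\le(1+L/A)d$. By normality,

$$\|y\|\le d+N\|v+v'\|\le Qd,\qquad Q=1+N(1+1/\sigma)(1+L/A).$$

Hence, for $a<1/Q$, the inclusion $y\in-C(a)$ forces $y=0$.

It remains to see that $0\notin\operatorname{int}C(a)$, that is $C(a)\ne Y$. Take $z\notin C$ and $v\in C$ with $a\|z-v\|<d(z,C)$. By convexity $d(z-v,C)\ge d(z,C)$, so $z-v\notin C(a)$.

For the converse fix $e^0$ with $d(e^0,C)=1$. There are two cases.

*$C$ is convex but not normal.* There are $v^k\in C\cap S_Y$ with $d(v^k,-C)\le1/k$. Let $h_k(x)$ be the distance from $x$ to the complement of $(2^{-k},2^{1-k})$, and put

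$$f(x)=-|x|e^0+\sum_{k\ge1}k\,h_k(x)\,v^k .$$

The function $d(\cdot,C)$ is sublinear and $\sum_k|h_k(x)-h_k(x')|\le|x-x'|$. So $f$ is $C$-Lipschitz with constant $\|e^0\|+2$. Moreover $|x|\le d(f(x),-C)\le2|x|$, so $(0,0)$ is an $i$-minimizer. At $x_k=3\cdot2^{-k-1}$ we have $\|f(x_k)\|\ge(k/3-\|e^0\|)x_k$. Hence for each $a>0$ we have $f(x_k)\in-\operatorname{int}C(a)$ for large $k$, and $(0,0)$ is not a $p$-minimizer.

*$C$ is not convex.* There are $v,v'\in C$ with $v'+v\notin C$. Moving $v'$ to the last point of $C$ on the segment $[v',v'+v]$ and shortening $v$, we may assume $v'+tv\notin C$ for $0<t\le1$. In particular $v'\ne0$. Fix a small $t>0$ and put $z=v'+tv$. Ekeland's principle [5], applied to $\|\cdot-z\|$ on $C$, gives $v^*\in C$ such that $\|v^*-z\|\le\|v'-z\|$ and

$$\|q-z\|+\tfrac12\|q-v^*\|\ge\|v^*-z\|\quad\text{for all }q\in C .$$

If $t$ is small enough, then $v^*\ne0$ and $v^*+v\notin C$. Put $e=z-v^*\neq0$. Estimating both terms on the left through the point $v^*+\lambda e$, we find that $d(v^*+\lambda e,C)\ge\lambda\|e\|/3$ for $0\le\lambda\le1$. Define

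$$G(x)=\{-|x|e^0,\ -v^*-v-|x|e\},$$

$$F(0)=G(0),\qquad F(x)=G(x)\cup\{-v^*-|x|e\}\quad\text{for }x\ne0 .$$

Since $G$ is Lipschitz and $G\subset F\subset G+C$, the svf $F$ is $C$-Lipschitz. The properties of $e^0$, $v^*$ and $e$ show that $(0,0)$ is an $i$-minimizer. It is not a $p$-minimizer, because $v^*\in\operatorname{int}C(a)$ for every $a>0$. □

In finite dimensions a closed convex cone is normal exactly when it is pointed. The need for this assumption is visible in Example 3.1 of [4] itself.

**Example 6.1** *Let $C=\{y\in\mathbb R^2\mid y_1\ge0\}$, $f(0)=0$, and $f(x)=(|x|,1/|x|)$ for $x\ne0$. Then $f$ is $C$-Lipschitz, and both (II) and (III) fail at $x^0=0$.*

Indeed, $d(f(x),-C)=|x|$, while $\|f(x)\|\to\infty$ as $x\to0$.

In Hilbert space pointedness is no longer enough. The closed convex cone $\{y\in\ell_2\mid |y_k|\le ky_1\text{ for }k\ge2\}$ is pointed. It contains the vectors $e_1/k\pm e_k$, so it is not normal, and (III) fails for it.

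## 7 Final remarks

Corollary 5.1 is a linear and dimension-free stability version of the theorem of James [10]. It says that the asymmetry of the norm on orthogonal pairs controls its asymmetry on all pairs. The results of Gruber [8] in finite dimensions and of Kalton [12] in infinite dimensions bound the Banach–Mazur distance to a Hilbert space. Theorem 4.1 controls the norming functionals, and the next example shows why this is needed.

**Example 7.1** *Let $D$ be the logarithm of the Banach–Mazur distance from a three-dimensional space to the Euclidean one. As $D\to0$, the threshold in (2) can be $O(D)$, and it can also be at least of the order $\sqrt D$.*

For $\ell_p^3$ we have $D=|1/p-1/2|\log3$, and the computation in Example 5.1 gives $s=O(D)$.

Now let $\|y\|=\max(|y|,|y_3|/\cos\theta)$ with $\theta>0$ small. Then $D\le-\log\cos\theta\le\theta^2$. The functional $y_3/\cos\theta$ norms $x=(\sin\theta,0,\cos\theta)$ and vanishes at $e_1$. The functional $y_1$ norms $e_1$ and equals $\sin\theta$ at $x$. Hence $s\ge\sin\theta$.

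Theorem 3.1 also sharpens the gap inequality mentioned in the introduction. For nonzero closed subspaces put $\Theta(M,N)=\sup_{y\in S_M}d(y,N)$. Since $\Theta(M,N)\le a$ means $M\subset N(a)$, we obtain

$$\Theta(L,N)\le\Theta(L,M)+\Theta(M,N)+\kappa(Y)\,\Theta(L,M)\,\Theta(M,N).$$

The classical coefficient is $1$. The coefficient $\kappa(Y)$ is the least nonnegative one in every space, since the proof of Lemma 3.2 applies to the lines through $p+\tau w$, $p+\alpha w$ and $p$.

Two points are left open. The constant $c$ is obtained through the compactness argument of Lemma 4.1, and we have no numerical value for it. In dimension two, Theorems 3.1 and 3.2 remain valid, but we have not determined the order of the threshold for planes that are not Radon.
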